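# Capacity of continuous-time recurrent neural networks with piecewise-linear activation function for generation of typical sequences of bipolar vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time recurrent neural network (RNN) with $n$ neurons, none of them hidden, can run through a sequence of bipolar vectors by changing one output at a time. This paper determines how long a typical sequence can be. First, the linear sufficient condition of Takahashi et al. (2023) is shown to fail for almost all sequences whose length $m$ grows faster than $n$. Next, a new sufficient condition is derived, in which each neuron responds to a running mean of past outputs. Finally, this condition is used to prove that almost all sequences can be generated if and only if $m=o(n^2)$. The networks obtained work from every initial state having the prescribed initial output.

**Keywords:** Recurrent neural network; Piecewise-linear activation function; Bipolar vector; Random sequence; Storage capacity

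## 1. Introduction

Recurrent neural networks (RNNs) have long been used to store temporal sequences (Amari, 1972), and their capacity is usually measured on random data. In discrete time each neuron is a perceptron, so the number of independent random patterns that can be stored is linear in the number $n$ of neurons (Cover, 1965; Gardner, 1988; see also Murer & Loeliger, 2020). Specially constructed sequences can be exponentially long (Muscinelli et al., 2017). Clopath et al. (2012) studied temporally correlated patterns for a single bistable neuron.

Less is known in continuous time. Yoneyama et al. (2001) designed limit cycle generators by linear programming. Aguettaz and Loeliger (2024) showed by numerical experiments that spiking networks with random transmission delays can memorize random spike trains. The work closest to ours is that of Takahashi et al. (2023), who considered a model with the activation function of Chua and Yang (1988) and sequences in which one entry changes at a time. They gave a system of linear inequalities that guarantees the generation of a given sequence, and solved it for two families of sequences of length $2n$.

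In this paper, we ask how long a *typical* sequence this model can generate, and whether those inequalities reach that length. To our knowledge, neither question has been considered before.

We make three contributions. First, we show that the threshold length for the inequalities is of order $n$. Second, we give a new sufficient condition that uses the memory held in the analog state. Third, we prove that the threshold length for the model itself is of order $n^2$, with no logarithmic gap between the two bounds. Since each step carries $\log_2(n-1)$ bits, the model stores an unbounded number of random bits per weight, compared with two for the perceptron.

Several ideas are borrowed. Prescribing the switching times in order to obtain linear constraints is familiar from spiking networks (Aguettaz & Loeliger, 2024). The high-gain limit of the model is a network of the type studied by Glass and Pasternack (1978). Lemma 2 restates computations of Takahashi et al. (2023), and Lemma 4 follows the empirical method for approximating zonoids (Bourgain et al., 1989).

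The following notation is used. We write $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$ and $a_+=\max\{a,0\}$. Except in Section 3.2, asymptotic notation refers to $n\to\infty$.

## 2. Recurrent neural network model and problem statement

The model is

$$\dot x_i=-x_i+2f(x_i)+h_i(\boldsymbol f(\boldsymbol x)),\qquad h_i(\boldsymbol y)=\sum_{j\ne i}w_{ij}y_j+b_i,\qquad i=1,\dots,n, \tag{1}$$

where $f(x)=(|x+1|-|x-1|)/2$ and $\boldsymbol f$ applies $f$ entrywise.

Let $S=\{\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^m\}$ be a sequence in $\{-1,1\}^n$ such that $\boldsymbol\alpha^{k+1}$ differs from $\boldsymbol\alpha^k$ only in entry $i_k$. We call $m$ its *length*. *Step* $k$ joins *positions* $k$ and $k+1$, and is a *flip* of neuron $i_k$. Put $\boldsymbol\mu^k=(\boldsymbol\alpha^k+\boldsymbol\alpha^{k+1})/2$.

For $\boldsymbol a\in\{-1,0,1\}^n$, let $\mathcal R_{\boldsymbol a}$ be the set of states with $a_ix_i\ge1$ when $a_i\neq0$ and $|x_i|<1$ when $a_i=0$. As in Takahashi et al. (2023), an RNN *generates* $S$ if every trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ passes successively through $\mathcal R_{\boldsymbol\mu^0},\mathcal R_{\boldsymbol\alpha^1},\mathcal R_{\boldsymbol\mu^1},\dots,\mathcal R_{\boldsymbol\alpha^m}$. We call $S$ *realizable* if some RNN generates it. Their sufficient condition is that, at every step $k$,

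$$\alpha_i^kh_i(\boldsymbol\alpha^k)<-1\quad\text{for } i=i_k, \tag{2}$$

$$\alpha_i^kh_i(\boldsymbol\alpha^k)>-1,\qquad \alpha_i^kh_i(\boldsymbol\mu^k)\ge-1\quad\text{for } i\ne i_k. \tag{3}$$

Lemma 1 below implies that a realizable sequence has $i_{k+1}\ne i_k$ for all $k$. Let $\mathcal S_{n,m}$ be the set of sequences of length $m$ with this property.

**Problem 1.** For which $m=m(n)$ are almost all sequences in $\mathcal S_{n,m}$ realizable?

**Theorem 1.** *Let $S$ be uniformly distributed on $\mathcal S_{n,m}$.*

1. *The probability that $S$ is realizable tends to 1 if and only if $m=o(n^2)$. It tends to 0 if $m/n^2\to\infty$.*
2. *The probability that the system (2)–(3) has a solution tends to 1 if $m=o(n)$, and to 0 if $m/n\to\infty$.*

**Remark 1.** Takahashi et al. also require the vectors of a nonperiodic sequence to be distinct. The range $m=o(n^2)$ remains valid and optimal under this requirement. Almost all sequences in this range have distinct vectors. For each small $c>0$, a fraction bounded away from zero of the sequences of length $\lfloor cn^2\rfloor$ with distinct vectors are not realizable. See Appendix A.1.

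## 3. Analysis

### 3.1. Necessary conditions

**Lemma 1.** *If an RNN generates $S$, then $\alpha_i^kh_i(\boldsymbol\alpha^k)<0$ for $i=i_k$.*

**Proof.** In $\mathcal R_{\boldsymbol\mu^k}$, the variable $x_i$ satisfies a scalar linear equation whose right-hand side at $x_i=0$ is $h_i(\boldsymbol\alpha^k)$. It must cross $0$ in the direction $-\alpha_i^k$. □

If the word $iji$ occurs at $k$, that is, $(i_k,i_{k+1},i_{k+2})=(i,j,i)$, then Lemma 1 at steps $k$ and $k+2$ gives $\alpha_i^k\alpha_j^kw_{ij}<0$. If the word $ji$ occurs at $k$, then (3) at step $k$ and (2) at step $k+1$ give $\alpha_i^k\alpha_j^kw_{ij}>0$.

Two occurrences of the same word with opposite values of $\alpha_i^k\alpha_j^k$ form a *3-conflict* if the word is $iji$, and a *2-conflict* if it is $ji$. A 3-conflict makes $S$ unrealizable. A 2-conflict makes (2)–(3) infeasible.

**Proposition 1.** *Let $p\in\{2,3\}$ and $\nu=m/n^{p-1}$. If $m/n\to\infty$ and $\nu$ is bounded away from zero, then $S$ has a $p$-conflict with probability at least $\nu^2/(36+\nu^2)-o(1)$.*

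**Proof.** See Appendix A.1.

### 3.2. Sufficient condition

To analyze step $k$, start in $\mathcal R_{\boldsymbol\alpha^k}$ and hold the output of each neuron $i\ne i_k$ at $\alpha_i^k$. If all these neurons stay *saturated*, meaning $\alpha_i^kx_i\ge1$, the result is the true trajectory.

**Lemma 2.** *Suppose that (2) holds, and put $j=i_k$, $H=|h_j(\boldsymbol\alpha^k)|$ and $q=(H-1)/(H+1)$. With the other outputs held, $\alpha_j^kx_j$ decreases to $1$ (the dwell) and then to $-1$ (the transit). For $i\neq j$, the transit maps $x_i$ to*

$$qx_i+(1-q)\bigl(2\alpha_i^k+h_i(\boldsymbol\mu^k)\bigr). \tag{4}$$

*The first inequality in (3) keeps neuron $i$ saturated during the dwell. Both together keep it saturated throughout the step.*

**Proof.** Let $z=\alpha_j^kx_j$. In the dwell, $\dot z=2-H-z\le1-H<0$. In the transit, $z=H-(H-1)\theta$, where $\theta=e^t$ runs from $1$ to $1/q$. In both phases, with $\boldsymbol y$ the output,

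$$\frac{d}{d\theta}\bigl[\theta(\alpha_i^kx_i-1)\bigr]=1+\alpha_i^kh_i(\boldsymbol y).$$

The right-hand side is constant in the dwell and affine in $\theta$ in the transit. Its mean over the transit is its value at $\boldsymbol\mu^k$, which gives (4). Under (3), its mean over every initial part of the transit is nonnegative. □

The new design makes some steps slow and uses the memory of the state at the others. Choose a set $P$ of steps, called *pauses*, containing the first flip of each neuron. Define

$$\boldsymbol s^k=\begin{cases}\boldsymbol\alpha^k,&k\in P\cup\{m\},\\ \boldsymbol\mu^{k-1}+\boldsymbol\alpha^k,&k\notin P\cup\{m\},\ k-1\in P,\\ \boldsymbol s^{k-1}+\boldsymbol\alpha^k,&\text{otherwise.}\end{cases}$$

Between pauses, $\boldsymbol s^k$ is proportional to the running mean of the outputs since the last pause.

**Theorem 2.** *Suppose that for each $i$ there are linear forms $v_i,u_i$, not involving $y_i$, such that the following hold for $0\le k\le m$.*

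- **(C1)** *If $k\in P$ is a flip of $i$, then $v_i(\boldsymbol\alpha^k)=0$ and $\alpha_i^ku_i(\boldsymbol\alpha^k)=-1$.*
- **(C2)** *If $k\notin P$ is a flip of $i$, then $v_i(\boldsymbol s^k)=0$ and $\alpha_i^kv_i(\boldsymbol\alpha^k)<0$.*
- **(C3)** *Otherwise, either $\alpha_i^kv_i(\boldsymbol s^k)>0$, or $v_i(\boldsymbol s^k)=v_i(\boldsymbol\alpha^k)=0$ and $\alpha_i^ku_i(\boldsymbol\alpha^k)>-1$.*

*Then, for all sufficiently large $M$, the RNN with $h_i=Mv_i+(1+1/M)u_i$ generates $S$ and satisfies (2)–(3) at every pause.*

**Proof.** Here $S$ and the forms are fixed, and $M\to\infty$. Inequality (2) holds at every step by (C1) and (C2).

We first show that (3) holds for $i\ne i_k$ if $k\in P$ or if the second alternative of (C3) applies. The first inequality follows from (C3). If $k\in P$, then $\boldsymbol\mu^k$ is $(\boldsymbol s^k+\boldsymbol s^{k+1})/2$ or $(\boldsymbol s^k+\boldsymbol s^{k+1})/3$. In the other case, $v_i(\boldsymbol\mu^k)=v_i(\boldsymbol s^{k+1})/2$. Hence $\alpha_i^kv_i(\boldsymbol\mu^k)\ge0$. If equality holds, then $v_i$ vanishes at $\boldsymbol s^k,\boldsymbol s^{k+1},\boldsymbol\alpha^k$ and $\boldsymbol\alpha^{k+1}$, and the conditions at $k$ and $k+1$ give $\alpha_i^ku_i(\boldsymbol\mu^k)>-1$. Either way, the second inequality holds for large $M$. In particular, by Lemma 2, a pause $k$ is performed correctly from every state in $\mathcal R_{\boldsymbol\alpha^k}$.

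Now consider the non-pause steps $l=k+1,k+2,\dots$ following a pause $k$. Set $t=0$ at the end of the pause, $\theta=e^t$ and $Y_i=\theta x_i/M$. Then

$$dY_i/d\theta=v_i(\boldsymbol y)+O(1/M).$$

We prove by induction that, at the start of step $l$,

$$\theta=l-k+O(1/M),\qquad Y_i=v_i(\boldsymbol s^l-\boldsymbol\alpha^l)+O(1/M), \tag{5}$$

uniformly in the initial state. For a neuron that has never flipped, we claim only the corresponding lower bound on $\alpha_i^lY_i$.

A neuron that has flipped satisfies $x_i=O(M)$ from then on, and $q=1/(2M+1)$ at a pause. Thus (4) gives (5) for $l=k+1$ and $i\ne i_k$. For $i=i_k$, use $|x_i|=1$ and $v_i(\boldsymbol\mu^k)=0$.

Assume (5). Neuron $j=i_l$ has flipped before. By (C2), $\alpha_j^lY_j$ starts at $|v_j(\boldsymbol\alpha^l)|$ and decreases at that same rate, up to $O(1/M)$. Its transit therefore begins and ends at $\theta=l-k+1+O(1/M)$. At that time $Y_i=v_i(\boldsymbol s^l)+O(1/M)$ for all $i$, in the sense of (5).

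It remains to check that each $i\ne j$ stays saturated. We have already treated the second alternative of (C3), so let $\alpha_i^lv_i(\boldsymbol s^l)>0$. The vector $\boldsymbol s^l-\boldsymbol\alpha^l$ is $\boldsymbol\mu^k$ or $\boldsymbol s^{l-1}$, so $\alpha_i^lv_i(\boldsymbol s^l-\boldsymbol\alpha^l)\ge0$. If this is strict, $\alpha_i^lY_i$ stays above a positive constant throughout the step. Otherwise $\alpha_i^lv_i(\boldsymbol\alpha^l)>0$. Then Lemma 2 covers the dwell, and $\alpha_i^lY_i$ stays above a positive constant in the transit. □

**Example 1.** Let $n=5$, $\boldsymbol\alpha^0=(1,1,1,1,1)$ and $(i_0,\dots,i_6)=(1,2,1,3,4,1,2)$. The word $12$ gives a 2-conflict, so (2)–(3) is infeasible. Let every step except step 5 be a pause, so that $\boldsymbol s^5=(2,-2,-2,-1,2)$. Theorem 2 applies with

$$(v_1,\dots,v_5)=(-3y_3+4y_4-y_5,\ \ y_3-y_4,\ \ -y_1+y_2+3y_4-y_5,\ \ y_3+y_5,\ \ 0),$$

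$$(u_1,\dots,u_5)=(-y_2,\ \ (y_1+y_5)/2-y_4,\ \ -y_5,\ \ -y_5,\ \ 0).$$

## 4. Design

We now solve (C1)–(C3) for a random $S$. In this section and its appendices, $n^{3/2}\le m=o(n^2)$, the numbers $\omega,D\ge1$ are constants, and

$$\epsilon=1/200,\qquad \gamma=1/2-\epsilon .$$

### 4.1. Choice of pauses

Let $P$ consist of the first flips and of the steps $k\le\omega n$ at which the ordered pair $(i_k,i_{k+1})$ occurs for the first time. Then no two pauses have the same ordered pair.

For a flip $k$ of neuron $i$, put $k^-=k$ if $k\in P$. Otherwise let $k^-$ be the last earlier step that is a pause or a flip of $i$. The *scale* of position or step $r$ for neuron $i$ is

$$\ell_i(r)=\min\Bigl\{n,\ 1+\min_{k:\,i_k=i}\max\{|r-k|,|r-k^-|\}\Bigr\}.$$

This function is 1-Lipschitz. It is small where $v_i$ must be controlled precisely.

A *collision* of neuron $i$ is a pair of distinct steps that flip the same neuron $j\ne i$ and both have $\ell_i\le2n^{1/10}$. It is *tight* if both have $\ell_i\le D$. Step $k$ is *crowded* if one of the six preceding steps flips $i_k$, or if $k>\omega n$ and one of them is a pause.

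**Lemma 3.** *With probability at least $1-C_D\,\omega e^{-\omega/2}-o(1)$, where $C_D$ depends only on $D$, the following hold.*

- **(P1)** *Every neuron flips before step $2n\ln n$, and no ordered pair $(i_k,i_{k+1})$ recurs within ten steps.*
- **(P2)** *Each neuron $i$ has at most one collision. For $G\in\{n^{1/50},2n^{1/10}\}$, only $O(G^2)$ steps have $\ell_i\le G$.*
- **(P3)** *If $k$ is crowded, none of the six preceding steps belongs to a tight collision of $i_k$.*
- **(P4)** *If $k\notin P$ and $i_{k-2}=i_k$, none of the six preceding steps is a pause, and none except $k-2$ flips $i_k$.*

**Proof.** See Appendix A.2.

### 4.2. Approximation by linear forms

The entries of $\boldsymbol\alpha^k$ resemble independent two-state Markov chains. We first show that linear combinations of such chains approximate a large class of functions.

Let $\vartheta=e^{-2/n}$. For $F:\{0,\dots,3m\}\to\mathbb R$, put $\nabla F(t)=F(t)-\vartheta F(t-1)$ for $t\geq 1$, and let

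$$\mathcal A=\{F:\ |F(0)|\le n,\ \|\nabla F\|_\infty\le1,\ \|\nabla F\|_2^2\le n\}.$$

**Lemma 4.** *Let $y_1,\dots,y_{n-1}$ be independent stationary Markov chains on $\{-1,1\}$ with $\mathbb E[y_j(t)\mid y_j(t-1)]=\vartheta y_j(t-1)$. Let $\lambda:[0,3m]\to[n^\epsilon,n]$ be nonrandom and 1-Lipschitz, with $\sum_t1/\lambda(t)=o(n)$. For large $n$, with probability at least $1-n^{-2}$, every $F\in\mathcal A$ admits $c_j\in[-10,10]$ such that*

$$\Bigl|\sum_jc_jy_j(t)-F(t)\Bigr|\le100\sqrt{\lambda(t)},\qquad t=0,\dots,3m.$$

**Proof.** See Appendix A.3.

A step is *silent* for neuron $i$ if it flips $i$ or belongs to a tight collision of $i$. A *block* is a maximal interval of positions joined by silent steps. Let $V_i$ be the space of linear forms involving no neuron that flips at a silent step. These forms are constant on blocks.

**Lemma 5.** *For every $\rho>0$ there is a $D$, independent of $\omega$, such that the following holds with probability $1-o(1)$. Suppose that (P1) and (P2) hold. Then, for every $i$ and every function $\varphi$ that is constant on blocks and satisfies*

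$$|\varphi|\le\ell_i^{\gamma},\qquad|\Delta\varphi|\le\ell_i^{\gamma-1},$$

*there is a $v\in V_i$ with $|v(\boldsymbol\alpha^r)-\varphi(r)|\le\rho\,\ell_i(r)^\gamma$ for all $r$.*

**Proof.** See Appendix A.4.

### 4.3. Construction of the parameters

Theorem 2 requires exact equalities. We obtain them from Lemma 5 by convexity.

**Proposition 2.** *There is an absolute constant $\rho>0$ such that (P1)–(P4) and the conclusion of Lemma 5 imply that (C1)–(C3) have a solution.*

**Proof.** Fix $i$ and write $\ell=\ell_i$.

*Step 1: blocks.* By (P3), a block contains at most one flip of $i$. Thus every block has at most four positions, and the block of a flip $k$ lies in $\{k-1,\dots,k+2\}$. Call a block *null* if it contains a flip of $i$ that is a pause.

For a flip $k\notin P$ of $i$, list in order the non-null blocks $B_0,\dots,B_g$ meeting $[k^-,k]$. We call this list the *arc* of $k$. We claim that $g\ge1$, and that two arcs with $g=1$ never share a block.

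Counting silent steps gives $g\ge k-k^--4$, so assume $k-k^-\le5$. Then none of the six steps preceding $k$ belongs to a tight collision. For crowded $k$, this is (P3). Otherwise $k\le\omega n$, and the pair $(i_k,i_{k+1})$ first occurred at a pause $k'<k-10$. The unique collision is then $\{k'+1,k+1\}$, which avoids those six steps.

Consequently $g\ge k-k^--2$. If $g=0$, position $k-1$ lies in a null block, so step $k-2$ is a pause flipping $i$. This contradicts (P4). If the arcs of $k'<k$ share a block and both have $g=1$, then $k'=k-2$ and $(k')^-\ge k-5$. This also contradicts (P4), and the claim follows.

*Step 2: a linear system.* For each flip $k$ of $i$, define a functional $E_k$ on $V_i$. If $k\in P$, put $E_k(v)=v(\boldsymbol\alpha^k)$. Otherwise take

$$v(\boldsymbol s^k)\ \text{ if }k^-\in P,\qquad v(\boldsymbol s^k-\boldsymbol s^{k^-})\ \text{ if }k^-\notin P,$$

expand it in the values $v(\boldsymbol\alpha^r)$, and delete the terms from a null block. This gives

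$$E_k(v)=\sum_{r=0}^gc_rv(B_r),\qquad 1/2\le c_r\le5 .$$

Call a position *free* if it lies in no interval $(k^-,k]$ with $i_k=i$. Let $\mathcal K\subset V_i$ be the convex set defined by

$$\alpha_i^rv(\boldsymbol\alpha^r)>0\quad\text{for free $r$ outside null blocks} \tag{6}$$

and, on the arc of each $k$, with $\sigma=\alpha_i^k$, by

$$\sigma\sum_{r\le p}c_rv(B_r)>0\quad(0\le p<g/2),\qquad \sigma\sum_{r\ge p}c_rv(B_r)<0\quad(g/2<p\le g). \tag{7}$$

*Step 3: solvability.* We show that the numbers $E_k(v)$ take any prescribed signs $\eta_k$ for some $v\in\mathcal K$.

Define a function $\beta$ on blocks. On the null block of $k$, set $\beta=\eta_k$. On an arc, set $\beta(B_r)=\sigma(1-2r/g)$. On every other block, set $\beta$ equal to the output of neuron $i$. These definitions agree on shared blocks. At free positions outside null blocks, $\beta$ equals $\alpha_i^r$. Indeed, a free position cannot precede a non-pause flip of $i$ in the same block, because that flip's arc would have $g=0$.

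Next adjust $\beta$ to obtain the signs $\eta_k$ on arcs.

- If $g=1$, multiply $\beta(B_1)$ by $K$ or $1/K$, where $K$ is a large absolute constant. By Step 1, $\beta(B_0)$ is unchanged.
- If $g\ge2$, add either $K'\sigma\Lambda(r)$ or $-K'\sigma\Lambda(g-r)$ to $\beta(B_r)$, where $K'$ is a sufficiently larger constant and
$$\Lambda(r)=g^{-1}\bigl(\min\{r,\lfloor g/2\rfloor+1-r\}\bigr)_+ .$$

Put $\varphi=\ell^\gamma\beta$, evaluating $\ell$ at the first position of each block. The intervals $[k^-,k]$ have disjoint interiors, so on an arc

$$\min\{n,r+1,g-r+1\}\le\ell(B_r)\le C\min\{n,g\}. \tag{8}$$

Here and below, $C$ and $\kappa$ are positive absolute constants. The function $\beta$ changes by $O(1/g)$ per step on an arc, apart from bounded jumps at places where $\ell=O(1)$. Hence $|\varphi|\le C\ell^\gamma$ and $|\Delta\varphi|\le C\ell^{\gamma-1}$.

The function $\varphi$ satisfies (6), (7) and $\eta_kE_k>0$ with a uniform margin. That is, writing any one of them as $\sum a_r\varphi(r)>0$, we have

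$$\sum a_r\varphi(r)\ge\kappa\sum|a_r|\ell(r)^\gamma. \tag{9}$$

For (7), all terms have the right sign, and $|\beta|$ is bounded below on the outer quarters of the arc. By (8), these quarters carry a fixed fraction of each sum of $\ell^\gamma$. For $E_k$ with $g\ge2$, (8) shows that $\sum_r\Lambda(r)\ell(B_r)^\gamma$ is at least a fixed fraction of $\sum_r\ell(B_r)^\gamma$, and likewise for $\Lambda(g-r)$. The added term therefore dominates. The other cases are immediate.

Apply Lemma 5 to $\varphi/C$ with $\rho<\kappa/C$. By (9), we obtain $v\in\mathcal K$ with the prescribed signs.

The image of $\mathcal K$ under $(E_k)_k$ is thus a convex set meeting every open orthant. It lies in no closed halfspace bounded by a hyperplane through $0$, so it contains $0$ in its interior. Hence some $v_i\in\mathcal K$ has $E_k(v_i)=0$ for all $k$, and the $E_k$ are linearly independent on $V_i$.

*Step 4: verification.* The form $v_i$ vanishes on null blocks. By induction, it vanishes at $\boldsymbol s^k$ for every flip $k$ of $i$. Together with (7), this gives (C2).

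Let $l$ not be a flip of $i$. If $k^-<l<k$, then $v_i(\boldsymbol s^l)$ is a proper partial sum of $E_k(v_i)=0$. By (7), it has sign $\alpha_i^l$, unless $l$ lies in a null block, where it is zero. If $l$ is free, then $v_i(\boldsymbol s^l)$ is a positive combination of the values at free positions since the last pause or flip of $i$, including position $l$. By (6), $\alpha_i^lv_i(\boldsymbol s^l)\ge0$, strictly unless $l$ lies in a null block.

It remains to choose $u_i$ and to check (C3) in null blocks. If there is a tight collision, let $j$ be its neuron and give $y_j$ the coefficient $\pm1/2$. For either sign, linear independence lets us add an element of $V_i$ so that (C1) holds. Consider the null block of a pause $k$.

- At $l=k+1$, we have $\alpha_i^lu_i(\boldsymbol\alpha^l)=1$.
- If $l=k+2$ is in the block, this quantity is $1\pm1>-1$.
- If $l=k-1$ is in the block and $l\notin P$, then $v_i(\boldsymbol s^l)$ includes the value at the free position $k-2$. By (P3), this position is not in a null block, so the first alternative of (C3) holds.
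- If $l=k-1$ is in the block and $l\in P$, then $\alpha_i^lu_i(\boldsymbol\alpha^l)=-1\pm1$. At most one pause has the ordered pair $(j,i)$, so we can choose the sign to make this quantity $0$.

Thus (C3) holds. □

**Proof of Theorem 1.** The negative statements follow from Proposition 1.

Let $m=o(n^2)$. Prefixes of realizable sequences are realizable, so we may assume $m\ge n^{3/2}$. Take $\rho$ from Proposition 2 and $D$ from Lemma 5. By Lemma 3 and Theorem 2, $S$ is realizable with probability at least $1-C_D\omega e^{-\omega/2}-o(1)$. Since $\omega$ is arbitrary, this probability tends to 1.

If $m=o(n)$, extend $S$ randomly to length $\lceil n^{3/2}\rceil$ and use the same design. With probability $1-O(m^2/n^2)$, the first $m$ ordered pairs are distinct. The first $m$ steps are then pauses, so (2)–(3) hold at all of them. □

## 5. Conclusions

We have shown that the model (1) generates almost all sequences of length $m$ exactly when $m=o(n^2)$, whereas the previously known sufficient condition has threshold of order $n$. Both limits come from repeated short words. Under that condition, every two consecutive flips determine the sign of a weight. Under the dynamics alone, the corresponding restriction comes from the much rarer words $iji$.

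Our proof gives no bound on the gain $M$ or on the tolerance to parameter errors. It also remains open to determine the limiting probability at $m\sim cn^2$ and to treat random periodic sequences.

## Appendix. Proofs

We call $i_0,i_1,\dots$ *letters*. Given the past, a letter takes any particular value with probability at most $1/(n-1)$. Hence a bounded number $e$ of independent equalities among letters at given steps has probability $O(n^{-e})$.

### A.1. Proof of Proposition 1 and Remark 1

Passing to a prefix, assume $\nu\le\ln n$. Put $L=\sqrt{mn}$. Let $N$ count the $p$-conflicts whose two occurrences start at multiples of 3 and are at least $L$ apart.

Consider a stretch of at least $L-3$ letters, conditioned on all letters outside it, and a set $A$ of two or four neurons. The number of flips of $A$ in the stretch has asymptotically uniform parity. To see this, condition also on every second letter. The remaining letters are independent. Each lies in $A$ with probability between $1/n$ and $4/(n-2)$, unless both its neighbors lie in $A$. With probability $1-o(1)$, at least $L/4$ letters are not exceptions. The bias is therefore at most $(1-2/n)^{L/4}+o(1)=o(1)$.

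Two separated occurrences of a word thus conflict with probability $1/2+o(1)$, and

$$\mathbb EN\sim\frac{m^2}{18}\cdot n^{2-2p}\cdot\frac12=\frac{\nu^2}{36}.$$

For two pairs on disjoint letters with all four occurrences $L$-separated, the same argument applies to both parities and to their sum. These pairs contribute at most $(1+o(1))(\mathbb EN)^2$ to $\mathbb E[N(N-1)]$. Pairs sharing an occurrence contribute $O(\nu^3/n)$, and all others contribute $O(\nu^4(L/m+1/n))$. Proposition 1 follows from $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$.

For Remark 1, a return after $2r$ steps requires the letters to pair up, and has probability $O(n^{-r})$ for fixed $r$. Likewise, ten steps reach any prescribed vector with conditional probability $O(n^{-5})$. Thus, for $m=O(n^2)$, returns after more than four steps have total probability $o(1)$. The number $N'$ of four-step returns has mean $O(m/n^2)$, which proves the first assertion.

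For $p=3$ and $m=\lfloor cn^2\rfloor$, counting equalities gives $\mathbb E[NN']=O(c^3)+o(1)$. Hence

$$\Pr(N>0,\,N'=0)\ge\mathbb E[N-N(N-1)-NN']\ge c^2/36-O(c^3)-o(1),$$

which proves the second. □

### A.2. Proof of Lemma 3

Property (P1) fails with probability $O(1/n+m/n^2)$.

Under (P1), a step with $\ell_i\le G$ lies within $G$ of a flip of $i$ that occurs before step $3n\ln n$ or within $2G$ of the previous flip of $i$. The gaps between flips of $i$ are independent shifted geometric variables of mean $n$. By Chernoff bounds, with probability $1-o(1/n)$ there are fewer than $n$ flips of $i$, and only $O(G)$ are of this kind.

Their $G$-neighborhood has $O(G^2)$ steps and depends only on where $i$ flips. Given those places, each other letter takes any value with probability at most $1/(n-2)$, conditionally on the preceding letters. For $G=2n^{1/10}$, two collisions therefore have probability $O(G^8/n^2)=o(1/n)$. A union bound gives (P2).

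Put $\pi(a)=1$ for $a\le\omega n$ and $\pi(a)=e^{-a/(2n)}$ otherwise. If, besides $e$ equalities, one or two given steps $a$ must be pauses, the bound $O(n^{-e})$ gains a factor $\pi(a)$ for each. Indeed, a pause beyond $\omega n$ is a first flip. Fix the letters at the steps involved, and take the later such pause $a$. Its letter must be avoided at $a-O(1)$ other steps, which costs a factor $O(e^{-a/n})$.

Summed over $k$, the factors expressing that $k$ is crowded total $A=O(m/n+ne^{-\omega/2})$. Suppose (P3) fails through a collision $\{a,a'\}$ with $k-6\le a<k$. There is then a flip $k'$ of $i_k$ with both $k'$ and $(k')^-$ within $D$ of $a'$.

If $|a'-k|\le D+6$, the extra equality $i_a=i_{a'}$ gives total probability $O_D(A/n)$. Otherwise there are two extra equalities, $i_a=i_{a'}$ and $i_k=i_{k'}$. Moreover, $(k')^-$ is a pause or a further flip of $i_k$, and these factors sum over $k'$ to $O_D(\omega n+m/n)$. In all, (P3) fails with probability $O_D(\omega e^{-\omega/2})+o(1)$.

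Finally consider (P4). A third flip has total probability $O(m/n^2)$. A nearby pause with $k>\omega n$ has total probability $O(e^{-\omega/2})+o(1)$. If $k\le\omega n$ and $k\notin P$, the pair $(i_k,i_{k+1})$ occurred earlier. Under (P1) this gives three independent equalities, with total probability $O(\omega^2/n)$. □

### A.3. Proof of Lemma 4

Let $\mathcal T=\{F:|F|\le100\sqrt\lambda\}$. Write $H_{\mathcal A},H_{\mathcal T}$ for the support functions and $\|\cdot\|_*$ for the norm with unit ball $\mathcal A+\mathcal T$. Its dual ball is $\mathcal B=\{z:H_{\mathcal A}(z)+H_{\mathcal T}(z)\le1\}$.

*A bound on expectations.* Write $\langle z,F\rangle=a_0F(0)+\sum_{t\ge1}a_t\nabla F(t)$, where $a_t=\sum_{s\ge t}\vartheta^{s-t}z_s$. For one chain $y$, the variables $\nabla y(t)$ are martingale differences bounded by 2. Their conditional variance is $\varsigma^2=1-\vartheta^2\in[3/(n-1),4/n]$. Conditioning on $y(0)$ gives $\mathbb E|\langle z,y\rangle|\ge|a_0|$.

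Let $\|e\|_\infty\le1$, $\|e\|_2^2\le n$ and $a_te_t\ge0$. Stop the martingale $\sum_te_t\nabla y(t)$ when its absolute value first reaches 3, and call its final value $\Psi$. Then $|\Psi|\le5$, and stopping occurs with probability at most $4/9$. Therefore

$$5\,\mathbb E|\langle z,y\rangle|\ge\mathbb E[\Psi\langle z,y\rangle]\ge\tfrac59\varsigma^2\sum_{t\ge1}a_te_t .$$

Maximizing over $e$ and including the term $n|a_0|$ gives

$$H_{\mathcal A}(z)\le5(n-1)\,\mathbb E|\langle z,y\rangle|. \tag{A.1}$$

Define

$$\Gamma=\sup_{z\in\mathcal B}\Bigl|\sum_j\bigl(|\langle z,y_j\rangle|-\mathbb E|\langle z,y_j\rangle|\bigr)\Bigr|.$$

If $\Gamma\le1/10$, then (A.1) gives $H_{\mathcal A}(z)\le10\sum_j|\langle z,y_j\rangle|+H_{\mathcal T}(z)$ for all $z$. By separation of convex sets, this is the assertion of the lemma.

*The mean of $\Gamma$.* The chains are symmetric. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore give $\mathbb E\Gamma\le4\,\mathbb E\|Z\|_*$, where $Z=\sum_jy_j$.

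Continue the chains beyond $3m$ and extend $Z$ linearly between integers. Bernstein's inequality gives $\mathbb E|Z(t)-Z(s)|^p\le C_p|t-s|^{p/2}$ for every $p\geq2$. Cover $[0,3m]$ by consecutive intervals $I=[t,t+\lambda(t)/2]$. There are $O(1+\sum1/\lambda)=o(n)$ of them. By Kolmogorov's criterion (Revuz & Yor, 1999, Theorem I.2.1), every moment of

$$Q_I=\sup_{s\neq t\in I}\frac{|Z(t)-Z(s)|}{|I|^{1/4}|t-s|^{1/4}}$$

is bounded uniformly in $I$ and $n$.

Divide $I$ into $N_I=1+\lfloor Q_I^4\rfloor$ equal parts, and let $F$ interpolate $Z$ linearly at their endpoints. On $I$,

$$|Z-F|\le|I|^{1/2}\le\sqrt\lambda,\qquad|F'|\le N_I|I|^{-1/2}.$$

Hence $\mathbb E\int F'^2=o(n)$. A sufficiently high moment gives $\mathbb E\|F'\|_\infty=o(1)$. Also $\mathbb EF(t)^2\le4n$ and $\mathbb E\max|F|=O(\sqrt{n\ln n})$. Since

$$|\nabla F(t)|\le|F(t)-F(t-1)|+2|F(t-1)|/n$$

and $m=o(n^2)$, the norm of $F$ with unit ball $\mathcal A$ has mean $o(1)$. Thus $\mathbb E\Gamma\le0.04+o(1)$.

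*Concentration.* We use the following consequence of Talagrand's inequality (Bousquet, 2002). If the centered summands in $\Gamma$ are bounded by $U$ and their variances sum to at most $V$, then

$$\Gamma\le2\mathbb E\Gamma+C(\sqrt{Vx}+Ux)$$

with probability at least $1-e^{-x}$, where $C$ is absolute.

For $z\in\mathcal B$, we have $\|z\|_1\le n^{-\epsilon/2}$, so $U=2n^{-\epsilon/2}$ is admissible. Also $|a_0|\le1/n$, and $a=(a_t)_{t\ge1}$ satisfies $\|a\|_\infty\le n^{-\epsilon/2}$. Testing $H_{\mathcal A}(z)\le1$ with $\nabla F=a/\max\{\|a\|_\infty,\|a\|_2/\sqrt n\}$ gives $\|a\|_2^2\le n^{-\epsilon/2}$. The variances thus sum to at most $na_0^2+4\|a\|_2^2=O(n^{-\epsilon/2})$. Taking $x=2\ln n$ gives $\Gamma\le0.08+o(1)$. □

### A.4. Proof of Lemma 5

*Coupling.* Let $\boldsymbol y(t)$ start at a uniform bipolar vector, with its entries flipping independently at Poisson rate $1/n$. Record the flipped indices, cancelling adjacent equal letters. The resulting word performs a simple random walk on the $n$-regular tree. It converges to a uniformly distributed ray, which we take as $i_0i_1\cdots$.

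Let $t_k$ be the first time the word equals $i_0\cdots i_{k-1}$. Then $\boldsymbol y(t_k)=\boldsymbol\alpha^k$, and $y_{i_k}$ flips at $t_{k+1}$.

Flips occur at rate 1 and cancellations at rate at most $1/n$. By Chernoff bounds, with probability $1-o(1)$, every subinterval of $[0,3m]$ of length $s$ contains $s\pm(s+\ln^2n)/10$ flips and at most $(s+\ln^2n)/10$ cancellations. The word then has length at least $2m$ at time $3m$, and it later loses $m$ of these letters with probability $(n-1)^{-m}$. So with probability $1-o(1)$, we have $t_m\le3m$ and

$$\tfrac12(l-k)-\ln^2n\le t_l-t_k\le2(l-k)+\ln^2n\qquad(0\le k<l\le m). \tag{A.2}$$

*Choice of $\lambda$.* Fix $i$ and write $\ell=\ell_i$. Let $d(t)$ be the distance from $t$ to the second nearest flip time of $y_i$, and put

$$\lambda(t)=\min\{n,\ n^\epsilon+d(t),\ n^\epsilon+(t-5n\ln n)_+\}.$$

By (P1), (A.2) and the definition of $\ell$,

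$$\lambda(t_k)\le2\ell(k)+2n^\epsilon. \tag{A.3}$$

The gaps between flips of $y_i$ are $n\xi_1,n\xi_2,\dots$, with independent standard exponential $\xi_a$. Except with probability $o(1/n)$, only the first $\lceil\sqrt m\rceil=o(n)$ gaps affect $d$ on $[0,3m]$. Summing separately around each gap gives

$$\sum_{t=0}^{3m}\min\{n,1+d(t)\}^{-1-2\epsilon}=O\Bigl(mn^{-1-2\epsilon}+n^{-2\epsilon}\sum_{a\le\lceil\sqrt m\rceil}\xi_a^{-2\epsilon}\Bigr).$$

By Chebyshev's inequality, the last sum is at most $n(\sqrt m/n)^{1/3}=o(n)$ with probability $1-o(1/n)$. Estimating the third term in $\lambda$ directly, we obtain

$$\sum_t\lambda(t)^{-1}=o(n),\qquad\sum_t(\lambda(t)+n^{4\epsilon})^{-1-2\epsilon}=o(n^{1-2\epsilon}).$$

Each time interval of length $n^\epsilon$ contains $O(n^\epsilon)$ of the $t_k$. Since $4\epsilon=1/50$, (A.3) yields

$$\sum_{k:\,\ell(k)>n^{1/50}}\ell(k)^{-1-2\epsilon}=o(n^{1-2\epsilon}). \tag{A.4}$$

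The function $\lambda$ depends only on $y_i$, so Lemma 4 applies to the other entries conditionally on $y_i$. With probability $1-o(1)$, all these conclusions hold for every $i$. The rest of the proof is deterministic.

*Small scales.* Let $J$ be the set of steps with $\ell\le n^{1/50}$ that do not flip $i$. If there is no collision, put $G=n^{1/10}$. If there is one, call it $\{k,l\}$ with $\ell(k)\le\ell(l)$, and choose $G\in\{n^{1/10},n^{1/10}/4\}$ so that $\ell(l)\notin[G/2-4,G+1]$.

Suppose $D<\ell(l)<G/2-4$, and let $j=i_k=i_l$. One of the two blocks adjacent to step $l$ is not adjacent to step $k$. Change $\varphi$ on that block by at most 2 so that $\alpha_j^l\Delta\varphi(l)=\alpha_j^k\Delta\varphi(k)$. This change is at most $\rho\ell^\gamma/2$ if $D$ is large in terms of $\rho$. Add $k$, $l$ and the other step adjacent to that block, if any, to $J$.

In all cases, (P2) now allows us to match the increments of $\varphi$ on $J$ by a form $v^0\in V_i$ involving only the neurons flipped in $J$. Its coefficients are bounded, so $v^0(\boldsymbol\alpha^r)=O(n^{1/25})$. Its increments vanish at all other steps with $\ell\le G+1$. Put

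$$\chi=\min\{1,(2-2\ell/G)_+\},\qquad\psi(r)=\varphi(r)-\chi(r)v^0(\boldsymbol\alpha^r).$$

Then $(1-\chi)v^0=o(\ell^\gamma)$, because $1/25<\gamma/10$. Also $\Delta\psi=0$ where $\ell\le n^{1/50}$. Elsewhere $|\Delta\psi|\le\ell^{\gamma-1}$, apart from a term $O(n^{-3/50})$ on $O(n^{1/5})$ steps. By (A.4),

$$\|\psi\|_\infty=O(n^\gamma),\qquad\|\Delta\psi\|_\infty=O(n^{-2\epsilon}),\qquad\|\Delta\psi\|_2^2=o(n^{1-2\epsilon}). \tag{A.5}$$

*Large scales.* Choose positions from $0$ to $m$ with spacings between $\lceil n^\epsilon\rceil$ and $2\lceil n^\epsilon\rceil$. Let $F$ interpolate the points $(t_r,\psi(r))$ linearly at these positions, and be constant after $t_m$. By (A.2), (A.5) and $m=o(n^2)$,

$$F\in\delta n^{-\epsilon}\mathcal A\ \text{ with }\delta=o(1),\qquad F(\lfloor t_r\rfloor)=\psi(r)+o(1)\ \text{ for all }r.$$

Lemma 4 gives a form $v^1$, not involving $y_i$ and with coefficients $o(n^{-\epsilon})$, such that $v^1(\boldsymbol y(t))$ is within $o(n^{-\epsilon}\sqrt{\lambda(t)})$ of $F(t)$ at integer times. At $t=\lfloor t_r\rfloor$, this error is $o(\ell(r)^\gamma)$ by (A.3) and $\ell\le n$. The vector $\boldsymbol y(\lfloor t_r\rfloor)$ differs from $\boldsymbol\alpha^r$ in $O(\ln^2n)$ entries. Hence $v^1(\boldsymbol\alpha^r)=\psi(r)+o(\ell(r)^\gamma)$.

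If there is a tight collision, delete the coefficient of its neuron from $v^1$. This changes the values by $o(1)$. The form $v=v^0+v^1\in V_i$ has the required property. □

## References

Aguettaz, H., & Loeliger, H.-A. (2024). Continuous-time neural networks can stably memorize random spike trains. arXiv:2408.01166.

Amari, S. (1972). Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Transactions on Computers*, *C-21*, 1197–1206.

Bourgain, J., Lindenstrauss, J., & Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, *162*, 73–141.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, *334*, 495–500.

Chua, L. O., & Yang, L. (1988). Cellular neural networks: Theory. *IEEE Transactions on Circuits and Systems*, *35*, 1257–1272.

Clopath, C., Nadal, J.-P., & Brunel, N. (2012). Storage of correlated patterns in standard and bistable Purkinje cell models. *PLoS Computational Biology*, *8*, e1002448.

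Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, *EC-14*, 326–334.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, *21*, 257–270.

Glass, L., & Pasternack, J. S. (1978). Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*, *6*, 207–223.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Murer, P., & Loeliger, H.-A. (2020). Online memorization of random firing sequences by a recurrent neural network. arXiv:2001.02920.

Muscinelli, S. P., Gerstner, W., & Brea, J. (2017). Exponentially long orbits in Hopfield neural networks. *Neural Computation*, *29*, 458–484.

Revuz, D., & Yor, M. (1999). *Continuous martingales and Brownian motion* (3rd ed.). Springer.

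Takahashi, N., Yamakawa, T., Minetoma, Y., Nishi, T., & Migita, T. (2023). Design of continuous-time recurrent neural networks with piecewise-linear activation function for generation of prescribed sequences of bipolar vectors. *Neural Networks*, *164*, 588–605.

Yoneyama, T., Ninomiya, H., & Asai, H. (2001). Design method of neural networks for limit cycle generator by linear programming. *IEICE Transactions on Fundamentals*, *84*(2), 688–692.
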